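# Oscillation Doubles the Information Exponent in Adversarial Training of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples adversarial training needs before it learns a feature, in the standard Gaussian model of feature learning. If a single-index label in dimension $d$ has information exponent $k\ge2$, vanilla online SGD finds the relevant direction from $\tilde O(d^{k-1})$ samples. We prove that, under an $\ell_2$ attack of arbitrarily small fixed radius, the same algorithm needs $\Omega(d^{2k-1})$ samples. The bound holds for every constant learning rate, and for exact, one-step and multi-step attacks. It covers ReLU networks of any fixed size whose orthonormal first layer and output layer are trained, and the attack may change the gating states. The exponent $2k-1$ is attained. The cause is an oscillation: the attack keeps reversing the sign of the output weights, which squares the signal received by the first layer. If the output weights are frozen, the same attack allows learning from $\tilde O(d^{k-1})$ samples again.

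## 1 Introduction

Adversarial training [2, 3] is the usual defense against adversarial examples, and it is much slower to optimize than vanilla training. It often starts with a long plateau on which the network predicts nothing [4]. Cheng et al. [1] proposed that the attack makes the parameters oscillate, and that this is one reason for the difficulty. They studied a single training step, assuming that the attack leaves the gates of the ReLU network unchanged. Their analysis leaves open whether oscillation delays learning, by how much, and whether a better learning rate would remove the delay.

This paper answers these questions for Gaussian inputs whose label depends on a few hidden directions. There, the cost of vanilla SGD is governed by the *information exponent* $k$, the lowest degree of a polynomial correlated with the label [5]. We reach three conclusions.

(1) The attack pulls the output weights down to the scale of the learning rate. They then forget their sign within a bounded number of steps, however small the learning rate is.

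(2) The leading signal in the gradient of the first layer is odd in the output weights, so it cancels over time. As a result, adversarial training stays at chance accuracy for $\Omega(d^{2k-1})$ steps at every constant learning rate.

(3) For one ReLU neuron, $O(d^{2k-1})$ steps suffice to find the hidden direction. Only $\tilde O(d^{k-1})$ steps are needed if the attack is removed or the output weight is frozen.

Thus adversarial training behaves like vanilla training on a label of exponent $2k$. Already for $k=2$, a nearly linear cost becomes cubic. To our knowledge, this is the first sharp sample exponent for feature learning by adversarial training.

## 2 Related work

Liu et al. [4] proved that a large attack radius makes the constant classifier optimal among linear models, and observed the initial plateau in deep networks. Balcan et al. [10] proved non-convergence in an adversarial game with a linear classifier. Feng and Paudice [11] analyzed adversarial logistic regression at large step sizes. The convergence theory of Gao et al. [9] is in the kernel regime, where features are not learned.

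Schmidt et al. [7] and Bubeck et al. [8] gave tasks on which robust learning is statistically or computationally harder than standard learning. Their obstructions lie in the task, whereas ours lies in the training procedure. The closest work is that of Mousavi-Hosseini, Javanmard and Erdogdu [6]. They learn multi-index models robustly by vanilla feature learning followed by adversarial training of the last layer.

We use the online model of Ben Arous, Gheissari and Jagannath [5], and the architecture follows Bietti et al. [12, 13]. In the latter works, optimizing the output layer also squares the signal in the population loss. Here the signal is squared while the noise in the gradient is not reduced correspondingly, and this is what raises the sample cost. Motion on the time scale $\eta^{-2}$, for learning rate $\eta$, is known near smooth manifolds of minimizers [14, 15]. The dynamics of a single output weight resembles Brownian motion with dry friction [16]. Averaging through a Poisson equation is a classical tool of stochastic approximation [17].

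## 3 Explaining the sample cost of adversarial training

We write $|\cdot|$ for the Euclidean or Frobenius norm. Let $x\sim N(0,I_d)$ and $y\in\{\pm1\}$, with $\mathbb E[y\mid x]=h(Ux)$. Here $U\in\mathbb R^{r_*\times d}$ has orthonormal rows. The information exponent $k$ is the lowest degree in the Hermite expansion of $h$, and we assume $k\ge2$. For example, $y=\operatorname{sign}(x_1\cdots x_k)$ has exponent $k$. If $t_0$ is the median of $|x_1|$, then $y=\operatorname{sign}(|x_1|-t_0)$ has exponent 2. Both labels admit classifiers with robust error $O(\epsilon)$ at radius $\epsilon$.

The network is
$$f(x)=a^\top\phi(z),\qquad z=Wx .$$
The first layer $W\in\mathbb R^{r\times d}$ has orthonormal rows, and $a\in\mathbb R^m$ is the output layer. The *head* $\phi:\mathbb R^r\to\mathbb R^m$ is a fixed ReLU network of any depth, with Jacobian $J(z)$. On boundaries of linear regions, $J$ is the value returned by back-propagation. The *two-layer head* is $\phi_j(z)=(z_j-\beta_j)_+$ with $m=r$. Progress is measured by the overlap $q=WU^\top$.

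**Assumption 1 (no redundancy).** No nonzero linear combination of $\phi_1,\dots,\phi_m$ is constant, and $\phi$ is not constant along any direction of $\mathbb R^r$.

**Assumption 2 (attack).** The attack returns $\hat x=x+W^\top(\hat z-z)$, where $|\hat z-z|\le\epsilon$ and $\hat z$ is a fixed measurable function of $(ya/|a|,z)$. If the $\epsilon$-ball around $z$ lies inside one linear region of $\phi$, then
$$\hat z=z-\epsilon y\,J(z)^\top a/|J(z)^\top a|,$$
with $0/0=0$. If $a=0$, then $\hat z=z$.

Assumption 2 asks for the worst-case point only where no gate can change. It holds for the exact $\ell_2$ attack with a fixed rule for ties, and for the one-step normalized gradient attack. It also holds for $\ell_2$-PGD on the margin, started at $x$, with total step length at least $\epsilon$.

The loss is $\ell(\lambda yf)/\lambda$, with output scale $\lambda\in[0,1]$. We require that $s=-\ell'$ be non-increasing, take values in $[0,2]$, satisfy $s(0)=1$, and be $C^1$ near 0. This covers the hinge loss and twice the logistic loss. The value $\lambda=0$ means the correlation loss $-yf$.

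Training starts from a uniformly random $W_0$. Each step draws one fresh sample, attacks it, and takes a gradient step:
$$a'=a+\eta\omega y\,\phi(\hat z),\qquad \tilde W=W+\eta\omega y\,J(\hat z)^\top a\,x_\perp^\top,\qquad W'=(\tilde W\tilde W^\top)^{-1/2}\tilde W. \tag{1}$$
Here $\omega=s(\lambda yf(\hat x))$ and $x_\perp=(I-W^\top W)\hat x=(I-W^\top W)x$. A prime denotes the next iterate. For $r=1$, the update of $W$ is the usual spherical SGD. Vanilla training is the case $\epsilon=0$.

Constants $c,C$ may depend on $h,\phi,s,\epsilon$, but never on $d,\eta,\lambda$.

### 3.1 Analysis of the oscillation

Let $\mathbb P_0,\mathbb E_0$ refer to a sample whose label is an independent random sign. The true law has density $1+yh(Ux)$ with respect to $\mathbb P_0$. Put $\zeta=Ux_\perp$ and
$$h^0_q(z)=\mathbb E[h(Ux)\mid z],\qquad h^1_q(z)=\mathbb E[\zeta\,h(Ux)\mid z].$$

**Lemma 1 (Size of the signal; proven in Appendix A).** *For $|q|\le1/2$, the map $q\mapsto h^1_q\in L^2$ is smooth, and*
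$$\|h^0_q\|_2\le|q|^k,\qquad \|h^1_q\|_2\le C|q|^{k-1},\qquad \|\partial_qh^1_q\|_2\le C|q|^{k-2}.$$
*In particular, every function $F(z,y)$ satisfies*
$$|\mathbb EF-\mathbb E_0F|\le|q|^k(\mathbb E_0F^2)^{1/2}. \tag{2}$$

We measure the output weights in units of the learning rate. Let $A=a/\eta$ and $\langle A\rangle=1+|A|$. Then $A'=A+D$, where $D=\omega y\phi(\hat z)$. Under $\mathbb P_0$ this is a Markov chain that depends on neither $W$ nor $d$. Denote its kernel by $\Pi$.

**Theorem 1 (Oscillation of the output weights; proven in Appendix B).** *Under Assumptions 1 and 2, there is $\epsilon_0>0$, depending only on $\phi$, such that for each $0<\epsilon\le\epsilon_0$ there are constants $\delta_0,\theta,A_*>0$ with the following properties.*

*(i) If $|q|\le\delta_0$, then $\mathbb Ee^{\theta|A'|}\le(1-c)e^{\theta|A|}+C$. If also $|A|>A_*$, then $\mathbb E|A'|^{j+1}\le|A|^{j+1}-c|A|^j$ for $j=0,1,2$.*

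*(ii) If $\lambda\eta\le c$, then every odd measurable $F$ with $|F(A)|\le\langle A\rangle$ satisfies*
$$|\Pi^tF(A)|\le Ce^{\theta|A|-ct},\qquad \sum_{t\ge0}|\Pi^tF(A)|\le C\langle A\rangle^2.$$

*For the two-layer head and an attack that never increases the margin, every fixed $\epsilon>0$ is allowed.*

**(C. 1)** Until a feature has been learned, the attack holds the output weights at size $O(\eta)$.

**(C. 2)** Lowering the learning rate shrinks the amplitude of the oscillation, but the sign is still forgotten in $O(1)$ steps.

### 3.2 The cost of the oscillation

**Theorem 2 (Lower bound at every learning rate; proven in Appendix C).** *Under the conditions of Theorem 1, for every $p_0>0$ there are $c>0$ and $d_0$ such that, for all $d\ge d_0$, $\eta>0$, $\lambda\in[0,1]$ and $|a_0|\le1$,*
$$\mathbb P\big(|q_t|\le d^{-1/8}\text{ for all }t\le c\,d^{2k-1}\big)\ge1-p_0 .$$
*On this event, every classifier based on $W_tx$ has clean accuracy at most $\frac12+d^{-k/8}$ at all these times.*

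The upper bounds need only one neuron. Let $r=r_*=m=1$ and $\phi(z)=(z-\beta)_+$. Write $h=\sum_{n\ge k}h_nH_n$ in orthonormal Hermite polynomials, and assume
$$\gamma:=h_k\,\mathbb E[\phi(z)H_k(z)]\ne0 .$$
This excludes only the $k-2$ zeros of $H_{k-2}$ as values of $\beta$. We use the correlation loss and any sufficiently small fixed $\epsilon>0$. Training *finds the direction* when $|q_t|$ reaches a constant $\delta>0$ independent of $d$. This is the weak recovery of [5].

**Theorem 3 (Training without oscillation; proven in Appendix D).** *Let $a_0$ be a random sign. Consider vanilla training, or adversarial training with $a$ frozen at $a_0$. For a suitable $\eta$ and all large $d$, training finds the direction with probability at least $0.4$ within $Cd^{k-1}$ steps if $k\ge3$, and within $Cd\log^2d$ steps if $k=2$.*

These are the rates of [5], and the proof adapts their argument.

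**Theorem 4 (The exponent is attained; proven in Appendix E).** *Let $a_0=0$ and $\eta=cd^{-k/2}$, with $c$ a small constant. For all large $d$, adversarial training of both layers finds the direction within $Cd^{2k-1}$ steps with probability at least $0.9$.*

Theorems 2–4 give three further conclusions.

**(C. 3)** The attack replaces the exponent $k$ by $2k$ and the effective learning rate $\eta$ by $\eta^2$. The overlap of the neuron drifts at a rate of order $\eta|q|^{k-1}$ in vanilla training, and $\eta^2|q|^{2k-1}$ in adversarial training.

**(C. 4)** Raising the learning rate does not compensate. When $\eta\gg d^{-k/2}$, gradient noise erases the initial overlap faster than the squared signal increases it.

**(C. 5)** The loss comes from the motion of the output weights. With the same data and the same attack, freezing one scalar restores the vanilla exponent.

## 4 An analysis of previous findings in adversarial training

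- Cheng et al. [1] linked the difficulty of adversarial training to oscillating parameters. Theorems 1–4 establish such a link over the whole search phase and quantify it, without fixing the gates. The mechanism differs from the Hessian instability they suggested, which a small enough learning rate would remove. Here the adversarial loss has a kink at $a=0$, which is present at every scale.

- Liu et al. [4] observed that attacks prolong the initial plateau, and proposed warming up the radius. In our model the plateau is longer by a factor $\tilde\Omega(d^k)$. By Theorem 3, an attack-free first phase of $\tilde O(d^{k-1})$ steps is enough to find the direction.

- Mousavi-Hosseini et al. [6] found experimentally, for regression, that adversarial training of all layers can fail to learn the low-dimensional structure that vanilla training learns. Theorem 2 proves a failure of this kind for classification.

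## 5 Conclusion and discussion

In the Gaussian model of feature learning, an arbitrarily small fixed attack raises the sample exponent of online SGD from $k-1$ to $2k-1$. The reason is that the output weights oscillate in sign.

The lower bound concerns $\ell_2$ attacks, an orthonormal first layer, a fixed head, and one sample per step at a constant learning rate shared by both layers. It does not cover widths growing with $d$, trained middle layers, or learning-rate schedules. The upper bounds concern weak recovery by one neuron.

## A Proof of Lemma 1

We use a standard fact [19, Chapter 4]. If $F_n$ is a Hermite component of degree $n$, then $\mathbb E[F_n(Ux)\mid z]$ is a Hermite component of degree $n$ in $z$, with norm at most $|q|^n\|F_n\|_2$. Hence
$$\|h_q^0\|_2\le|q|^k,\qquad \big\||z|h_q^0\big\|_2\le C\sum_{n\ge k}\sqrt n\,|q|^n\le C|q|^k .$$
Now $\zeta=Ux-q^\top z$, and $Ux\,h(Ux)$ has no component of degree below $k-1$. This gives the bound on $h^1_q$.

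Given $z$, the vector $Ux$ has law $N(q^\top z,I-q^\top q)$, and $h$ is bounded. Differentiating this density shows that every $q$-derivative of $h^1_q(z)$ is bounded by a polynomial in $|z|$. So the map is smooth. It vanishes to order $k-1$ at $q=0$, and Taylor's theorem bounds its derivative.

Finally, $\mathbb EF-\mathbb E_0F=\mathbb E_0[yh^0_q(z)F]$, and (2) follows by Cauchy–Schwarz. ∎

## B Proof of Theorem 1

Let $J_1,\dots,J_n$ be the Jacobians of $\phi$ on its linear regions. By Assumption 1, their ranges span $\mathbb R^m$ and their kernels intersect in $\{0\}$.

Choose a closed ball $B_i$ inside each region. Take $\epsilon_0$ so small that the $2\epsilon_0$-neighborhood of $B_i$ remains inside that region. Near $B_i$, the attack is a translation for each $A$ and $y$. Therefore, for every $A$,
$$\text{under }\mathbb P_0,\ (\hat z,y)\text{ has density at least }c\text{ on }\Big(\bigcup_iB_i\Big)\times\{\pm1\}. \tag{3}$$
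Here and below, a lower bound on a density means that the law dominates that multiple of Lebesgue measure.

**Part (i).** Since $s$ is non-increasing and $s(0)=1$, we have $A^\top D\le yA^\top\phi(\hat z)$. Also $\mathbb E_0[y\phi(z)]=0$. Let $\Omega_\epsilon$ be the set of $z$ whose $\epsilon$-ball lies inside one region. Then
$$\mathbb E_0[A^\top D]\le\mathbb E_0\big[yA^\top(\phi(\hat z)-\phi(z))\big]\le-\epsilon\,\mathbb E\big[|J(z)^\top A|;\Omega_\epsilon\big]+\mathrm{Lip}(\phi)\,\epsilon|A|\,\mathbb P(\Omega_\epsilon^c).$$
The set $\Omega_\epsilon$ contains every $B_i$, and $\mathbb P(\Omega_\epsilon^c)\to0$ as $\epsilon\to0$. So the right side is at most $-c|A|$ if $\epsilon_0$ is small.

If the attack never increases the margin, the last term can be dropped. The regions of the two-layer head are translated orthants, so the balls $B_i$ exist for any $\epsilon$. No later step needs $\epsilon$ to be small, which gives the last sentence of the theorem.

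By (2), $\mathbb E[A^\top D]\le-c|A|$ also holds when $|q|\le\delta_0$. Moreover,
$$|D|\le C(1+|z|),\qquad |A+D|\le|A|+\frac{A^\top D}{|A|}+\frac{|D|^2}{2|A|}.$$
Thus $|A'|-|A|$ is uniformly sub-Gaussian, and its mean is at most $-c$ for large $|A|$. Second-order Taylor expansions of $e^{\theta|A'|}$ and $|A'|^{j+1}$ give (i), for small $\theta$ and large $A_*$. The same inequalities hold under $\mathbb P_0$.

**Part (ii).** We use Harris' theorem [18]. Suppose that a Markov kernel $Q$ and a function $V\ge1$ satisfy $QV\le\rho V+M$ with $\rho<1$. Suppose also that, for some $L>2M/(1-\rho)$, all the laws $Q(A,\cdot)$ with $V(A)\le L$ dominate a common measure of mass $\alpha>0$. Then $Q$ has a unique invariant law $\pi$, and $|Q^tF-\pi F|\le Ce^{-ct}V$ whenever $|F|\le V$. The constants depend only on $\rho,M,L,\alpha$.

By (i), all powers of $\Pi$ satisfy the first condition with $V=e^{\theta|A|}$ and common constants. For the second, let $A$ range over a bounded set. Consider $2nN$ steps in which $\hat z$ visits each $B_i$, in a fixed order, $N$ times with each label. By (3), these attacked points have joint density at least $c^{2nN}$.

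If $\lambda\eta=0$, the final state $A+\sum_ty_t\phi(\hat z_t)$ is a surjective affine function of the attacked points. Displacing $\hat z_t$ by $y_tw_i$ from the center of its ball $B_i$ gives the state $A+2N\sum_iJ_iw_i$. For large $N$ this can be made zero with each $|w_i|$ at most half the radius of $B_i$. So the final state has density bounded below on a fixed small ball around 0.

As $\lambda\eta\to0$, the map from attacked points to final state converges to this affine map in $C^1$, uniformly for bounded $A$. Apply the inverse function theorem on each slice orthogonal to the kernel of the linear part. The density bound then persists for all $\lambda\eta\le c$.

Harris' theorem therefore applies to $\Pi^{2nN}$. The substitution $(A,y)\mapsto(-A,-y)$ preserves $\hat z$ and $\omega$ and reverses $D$. Hence $\Pi$ preserves odd functions, $\pi$ is symmetric, and $\pi F=0$ for odd $F$. This proves the first bound.

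For the second, use the first bound when $t\ge C\langle A\rangle$. For smaller $t$, use $|\Pi^tF(A)|\le\langle A\rangle+Ct$. ∎

## C Proof of Theorem 2

Fix $p=3k+1$, and put
$$Y=1+d|q|^2,\qquad K=\eta^2d^k,\qquad v_0=\min(1,\eta^4d),\qquad v=\min(1,\eta^4d|A|^2)\le v_0\langle A\rangle^2.$$
In Lemmas 2–4, $d$ is large, the current state has $|q|\le d^{-1/8}$, and expectations are over one step.

### C.1 One step of the overlap

Define
$$g=\omega yJ(\hat z)^\top A,\qquad b=\eta^2g,\qquad R=|x_\perp|^2,\qquad Z=\zeta\sqrt{d/R}.$$
Then $|g|\le C|A|$, and $Z$ and $R/d$ have bounded moments of every order. Let $e=b/|b|$ and $\tan\vartheta=|b|\sqrt R$. If $b=0$, take any unit vector $e$.

The update (1) rotates $W^\top e$ towards $x_\perp$ by the angle $\vartheta$, and fixes the orthogonal directions in the row space. So only $q^\top e$ changes, and it becomes $\cos\vartheta\,q^\top e+\sin\vartheta\,Z/\sqrt d$. Consequently $Y'=Y-\Gamma+\Delta$, where
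$$\Gamma=d|q^\top e|^2\sin^2\vartheta=\frac{d|q^\top b|^2R}{1+|b|^2R},\qquad \Delta=|Z|^2\sin^2\vartheta+\frac{2d\,b^\top q\zeta}{1+|b|^2R}.$$
The same formula gives
$$Y'\le Y+|Z|^2,\qquad \sqrt d\,|q'-q|\le\sqrt Y\sin^2\vartheta+|Z|\sin\vartheta,\qquad d|q'-q|^2\le2\Gamma+2|Z|^2. \tag{4}$$

Let $\xi$ be the projection of $x_\perp$ onto the range of $(I-W^\top W)U^\top$. Then $|\zeta|\le|\xi|$, and $\tilde R=R-|\xi|^2\sim\chi^2_{d-r-r_*}$ is independent of $(z,\xi,y)$. Define the signal
$$S(A,q)=\mathbb E\,\frac{g^\top q\zeta}{1+|b|^2\tilde R}=\mathbb E_0\,\frac{y\,g^\top q\,h^1_q(z)}{1+|b|^2\tilde R}.$$
The two expressions agree because, under $\mathbb P_0$, $\zeta$ is centered and independent of $(z,y,\tilde R)$.

The substitution $(A,y)\mapsto(-A,-y)$ preserves $g$. Hence **$S$ is odd in $A$**. For $|q|\le1/2$, Lemma 1 gives
$$|S|\le C|q|^k\min\Big(|A|,\frac1{\eta^2\sqrt d}\Big),\qquad |\partial_qS|\le C|A||q|^{k-1}. \tag{5}$$

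**Lemma 2 (in Appendix).** *Let $G=G(A,q)=Y^{p-1}\mathbb E\Gamma\in[0,Y^p]$. Then*
$$\mathbb EY'\le(1+C\eta^2|A|)Y+Cv, \tag{6}$$
$$\mathbb EY'^p-Y^p\le-G+2pd\eta^2Y^{p-1}S+CvY^{p-1/2}. \tag{7}$$

*Proof.* We have $\sin^2\vartheta\le Cv(1+R/d)$, so the first term of $\Delta$ has mean $O(v)$. Replacing $R$ by $\tilde R$ in the second term changes it by at most
$$\frac{2d|b|^3|\xi|^3}{(1+|b|^2\tilde R)^2}\le Cd|\xi|^3\min\big(\eta^6|A|^3,\tilde R^{-3/2}\big),$$
which also has mean $O(v)$. Thus $\mathbb E\Delta=2d\eta^2S+O(v)$. Since $k\ge2$, (5) gives (6).

Next, $|\Delta|\le|Z|^2\sin^2\vartheta+2\sqrt Y|Z|\sin\vartheta$. Hence $\mathbb E|\Delta|^j\le CvY^{j/2}$ for $2\le j\le p$, and $\mathbb E[\Gamma|\Delta|]\le CvY^{3/2}$. The binomial theorem gives
$$Y'^p\le Y^{p-1}(Y-\Gamma)+pY^{p-1}\Delta+CY^{p-2}\Gamma|\Delta|+C\sum_{j=2}^pY^{p-j}|\Delta|^j.$$
Taking expectations proves (7). ∎

### C.2 Gradient noise contracts the overlap

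The contraction $G$ can vanish in one step, but not in two consecutive steps.

**Lemma 3 (in Appendix).** *Write $G'=G(A',q')$. There is $C_0$ such that $Y\ge C_0\langle A\rangle^2$ implies*
$$G+\mathbb EG'\ge c\,v_0Y^p\langle A\rangle^{-2}.$$

*Proof.* For each value of $\hat z$, one of the two labels gives a non-positive margin, and hence $\omega\ge1$. Let $E\subset\bigcup_iB_i$ have volume bounded below. By (3) and (2), the event
$$\{\hat z\in E,\ \omega\ge1,\ R\ge d/2,\ |Z|\le C\} \tag{8}$$
has probability at least $c$, for a large enough $C$. This remains true for $|q|\le2d^{-1/8}$.

Let $N(A,q)=\max_i|q^\top J_i^\top A|/|q|$, which is a seminorm in $A$. Apply (8) to the ball attaining the maximum, and use the second formula for $\Gamma$. For $Y\ge2$ we obtain
$$G\ge c\,v_0N(A,q)^2Y^p\langle A\rangle^{-2}. \tag{9}$$

The vectors $\phi(z)$, $z\in\bigcup_iB_i$, span $\mathbb R^m$, and $J_iq\ne0$ for some $i$. So $N(\phi(z),q)$ does not vanish identically on these balls. By compactness in $q/|q|$, there is $c_1>0$ such that $N(\phi(z),q)\ge3c_1$ on a subset $E$ of volume at least $c_1$.

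If $N(A,q)\ge c_1$, then (9) proves the lemma. Otherwise, on the event (8) for this $E$, we have $N(A',q)\ge2c_1$ and $\langle A'\rangle\le C\langle A\rangle$. Fix a small $c_2>0$ and split this event in two.

Where $\Gamma\ge c_2Y\langle A\rangle^{-2}$, we have $Y^{p-1}\Gamma\ge c_2Y^p\langle A\rangle^{-2}$.

On the remaining part, (4) gives
$$|q'-q|\le C(c_2+1/C_0)^{1/2}\,|q|/\langle A\rangle .$$
Also $|N(A',q')-N(A',q)|\le C|A'||q'-q|/|q|$. For small $c_2$ and large $C_0$, it follows that $N(A',q')\ge c_1$, $Y'\ge Y/2$ and $|q'|\le2|q|$. Then (9) gives $G'\ge cv_0Y^p\langle A\rangle^{-2}$.

Taking the expectation of $Y^{p-1}\Gamma+G'$ finishes the proof. ∎

### C.3 The oscillation squares the signal

**Lemma 4 (in Appendix).** *There is a function $\Psi(A,q)$, with $|\Psi|\le Cd^{-1/2}\langle A\rangle^2Y^p$ at every state, such that $V=Y^p-G/2+\Psi$ satisfies*
$$\mathbb EV'-V\le-\tfrac12(G+\mathbb EG')+Cv_0\langle A\rangle^4\Big(Y^{p-1/2}+\frac{Y^{p+k-1}}K\Big). \tag{10}$$

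*Proof.* If $\eta^4d\ge1$, then $v_0=1$. By (5), the signal term in (7) is at most $C\sqrt d\,|q|Y^{p-1}\le CY^{p-1/2}$. So $\Psi=0$ works.

Now let $\eta^4d<1$. Then $v_0=\eta^4d$, and Theorem 1(ii) applies. Choose a smooth cutoff $\chi(q)$ equal to 1 for $|q|\le1/4$ and to 0 for $|q|\ge1/2$. Define
$$\Psi(A,q)=2pd\eta^2Y^{p-1}\chi(q)\sum_{t\ge0}\big[\Pi^tS(\cdot,q)\big](A).$$
Both $S$ and $\partial_qS$ are odd in $A$. So (5) and Theorem 1(ii) give
$$|\Psi|\le C\eta^2\langle A\rangle^2d|q|^kY^{p-1},\qquad |\partial_q\Psi|\le C\eta^2\langle A\rangle^2\sqrt d\,Y^{p-1/2}.$$
The first inequality implies the stated bound on $\Psi$. We split $\mathbb E\Psi(A',q')-\Psi(A,q)$ into three terms.

First, the series telescopes:
$$\mathbb E_0\Psi(A',q)-\Psi(A,q)=-2pd\eta^2Y^{p-1}S.$$
This cancels the signal term in (7).

Second, $A'$ is a function of $(z,y)$, so (2) gives
$$|(\mathbb E-\mathbb E_0)\Psi(A',q)|\le C\eta^2\langle A\rangle^2d|q|^{2k}Y^{p-1}\le C\frac{v_0}K\langle A\rangle^2Y^{p+k-1}.$$
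This is the step in which $k$ becomes $2k$.

Third, use the mean value theorem, (4), and $\sin\vartheta\le C\eta^2|A|\sqrt R$. Since $\eta^2\sqrt Y\le1$,
$$\mathbb E|\Psi(A',q')-\Psi(A',q)|\le C\eta^2\langle A\rangle^4Y^{p-1/2}\big(\eta^4d\sqrt Y+\eta^2\sqrt d\big)\le Cv_0\langle A\rangle^4Y^{p-1/2}.$$

Adding these three terms and $(G-\mathbb EG')/2$ to (7) gives (10). ∎

### C.4 Completing the proof

**The initial decay of the output weights.** Let
$$Y_-=L\big(1+\min(\eta d,1/\eta)\big),$$
where $L$ is a large constant. Note that $\min(\eta d,1/\eta)\le\min(K^{1/k},\sqrt d)$. Let $\tau_0$ be the first time that $|A_t|\le A_*$ or $Y_t\ge Y_-$.

Since $|A_0|\le1/\eta$, Theorem 1(i) gives $\mathbb E\sum_{t<\tau_0}|A_t|^j\le C\eta^{-j-1}$ for $j=0,1,2$. Thus $\Sigma=\sum_{t<\tau_0}\eta^2|A_t|$ has bounded mean. Likewise, the sum of the values of $v$ before $\tau_0$ has mean at most $C\min(\eta d,1/\eta)$.

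By (6) and $\mathbb EY_0=1+rr_*$, we get $\mathbb E[Y_{\tau_0}e^{-C\Sigma}]\le CY_-/L$. Hence, for every $M>0$,
$$\mathbb P(Y_{\tau_0}\ge Y_-)\le C/M+Ce^{CM}/L.$$
Choose $M$ and then $L$ so that this is at most $p_0/2$. We now restart time at $\tau_0$, from a state with $|A|\le A_*$ and $Y<Y_-$.

**The oscillating phase.** Take $Y_-<Y_+\le d^{3/4}$ and $T\le d^{2k-1}$. Let $\tau$ be the first time that $Y_t\ge Y_+$. By Theorem 1(i),
$$\mathbb E[e^{\theta|A_t|};\,t\le\tau]\le C. \tag{11}$$
So $|A_t|\le\log^2d$ for all $t\le\tau\wedge T$, except with probability smaller than every power of $1/d$.

When $|A|\le\log^2d$, we have $Y^p/4\le V\le2Y^p$. In all cases $|V|\le Cd^p\langle A\rangle^2$, so by (11) the exceptional event contributes $o(1)$ to $\mathbb EV_{\tau\wedge T}$.

Suppose that the right side of (10) is at most $\Lambda\langle A\rangle^{12p}$ whenever $Y<Y_+$. Summing (10) and using (11) then gives
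$$\mathbb P(\tau\le T)\le C\,\frac{Y_-^p+T\Lambda}{Y_+^p}+o(1). \tag{12}$$
We apply this in two cases, with a large constant $K_0$.

*Case $K\ge K_0$.* Set $Y_+=\min(K^{2/(2k-1)},d^{3/4})$ and $T=d^{2k-1}$. For $Y<Y_+$ we have $Y^{p+k-1}/K\le Y^{p-1/2}$. By Lemma 3, the right side of (10) is negative once $Y\ge C\langle A\rangle^{12}$. For smaller $Y$ it is at most $Cv_0\langle A\rangle^{12p}$. So we may take $\Lambda=Cv_0$. Furthermore,
$$Tv_0\le\min(K^2,d^{2k-1})\le Y_+^{3k}=Y_+^{p-1},\qquad Y_-\le2L\,Y_+^{1-1/(2k)}.$$
Thus (12) is at most $p_0/2$ when $K_0$ and $d$ are large.

*Case $K<K_0$.* Now $Y_-$ is bounded. Choose a constant $Y_+$ so large that the term $CY_-^p/Y_+^p$ in (12) is at most $p_0/4$. Since $v_0=K^2d^{1-2k}$, both $v_0$ and $v_0/K$ are $O(d^{1-2k})$. So we may take $\Lambda=O(d^{1-2k})$. With $T=cd^{2k-1}$ and $c$ small, (12) is again at most $p_0/2$.

In both cases $Y_t<d^{3/4}$ throughout, with probability at least $1-p_0$. This gives $|q_t|\le d^{-1/8}$. The accuracy bound follows from (2). ∎

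## D Proof of Theorem 3

In Appendices D and E, $q$ is a scalar, $\omega=1$, and
$$q'=\frac{q+b\zeta}{\sqrt{1+b^2R}},\qquad b=\eta ayJ(\hat z).$$
The Hermite expansions are
$$h^0_q=\sum_nh_nq^nH_n,\qquad h^1_q=(1-q^2)\sum_n\sqrt n\,h_nq^{n-1}H_{n-1}.$$
For $a\ne0$, the law of $(z,\hat z)$ under $\mathbb P_0$ does not depend on $a$. Also $J(\hat z)=J(z)$ unless $|z-\beta|\le\epsilon$, and $\mathbb E[JH_{k-1}]=\sqrt k\,\mathbb E[\phi H_k]$. Hence
$$\frac{\mathbb E[b\zeta]}q=\eta a\,w(q),\qquad w(q):=\frac{\mathbb E_0[J(\hat z)h^1_q(z)]}q=k\gamma q^{k-2}\big(1+O(\epsilon+|q|)\big). \tag{13}$$
The function $w$ is smooth near 0.

The next lemma serves both upper bounds. Choose $c_0$ so that $|q_0|\ge c_0/\sqrt d$ with probability at least $0.99$, and condition on such a $q_0$. For $j\ge2$, set
$$(\alpha,T)=\begin{cases}\big(c_1d^{-j/2},\ C_1d^{j/2-1}/\alpha\big),&j>2,\\ \big(c_1/(d\log d),\ C_1\log d/\alpha\big),&j=2.\end{cases}$$
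The constant $C_1$ is chosen large, and then $c_1$ small. Note that $\alpha^2dT=c_1C_1$.

**Lemma 5 (in Appendix).** *Let $\tau$ be a stopping time no later than the first exit of $|q_t|$ from $(|q_0|/10,\delta)$. Suppose $\mathbb E[\eta^2a_t^2;\,t<\tau]\le C\alpha^2$. For a constant $c_2>0$, put $I_t=c_2\alpha\sum_{i<t}|q_i|^{j-2}$. Outside an event of probability $0.01$, the overlap keeps its sign up to time $\tau\wedge T$, and the following implication holds. If*
$$\sum_{i=t}^{u-1}\eta a_iw(q_i)\ge I_u-I_t-\tfrac12\qquad\text{for all }t\le u\le\tau\wedge T, \tag{14}$$
*then $\tau\le T$ and*
$$|q_u|\ge|q_t|\,e^{I_u-I_t-1}\qquad\text{for all }t\le u\le\tau. \tag{15}$$

*Proof.* The sum $\sum_{i<\tau\wedge T}b_i^2(\zeta_i^2/q_i^2+R_i)$ has mean at most $C\alpha^2dT$. The same bound holds for the variance of the stopped martingale
$$\sum_i\big(b_i\zeta_i/q_i-\eta a_iw(q_i)\big).$$
For small $c_1$, the inequalities of Markov and Kolmogorov show that, with probability $0.99$, the sum and the maximum modulus of the martingale are both at most $1/8$.

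On this event $|b_i\zeta_i/q_i|\le1/2$, so the sign is preserved and
$$\log|q_{i+1}|-\log|q_i|\ge\frac{b_i\zeta_i}{q_i}-b_i^2\Big(\frac{\zeta_i^2}{q_i^2}+R_i\Big).$$
Summing and using (14) gives (15) up to time $\tau\wedge T$.

In particular, $I_t\le\log d$ for $t<\tau\wedge T$. The number of such times with $I_t\in[n,n+1)$ is at most
$$1+\frac1{c_2\alpha(|q_0|e^{n-1})^{j-2}}.$$
The sum of these numbers over $0\le n\le\log d$ is less than $T$ when $C_1$ is large. Hence $\tau\le T$. ∎

To prove Theorem 3, take $j=k$ and $\eta=\alpha$. With probability $1/2$ we have $a_0\gamma q_0^k>0$, and we condition on this. Let $\tau$ be the first time that $|q_t|$ leaves $(|q_0|/10,\delta)$ or $|a_t-a_0|>1/2$.

For small $\epsilon$ and $\delta$, (13) gives (14) term by term. By Lemma 5, $\tau\le T$ and $|q_\tau|\ge|q_0|/3$. If $a$ is frozen, this forces $|q_\tau|\ge\delta$.

For vanilla training we must also control $a$. Its martingale part has variance $O(\eta^2T)=O(1/d)$. By (2), and by (15) with $u=\tau-1$, its total drift is at most
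$$C\sum_{i<\tau}\eta|q_i|^k\le C\delta^2\sum_{i<\tau}e^{-2(I_{\tau-1}-I_i)}(I_{i+1}-I_i)\le C\delta^2.$$
For small $\delta$, it follows that $|a_\tau-a_0|<1/2$, except with probability $o(1)$. So again $|q_\tau|\ge\delta$. The overall success probability exceeds $0.4$, and $T$ has the stated order. ∎

## E Proof of Theorem 4

We first show that the oscillating output weight has a small bias in the useful direction. In this appendix, constants hidden in $O(\cdot)$ and $\asymp$ do not depend on $\epsilon$. For any $A>0$, define
$$\kappa=-\mathbb E_0D=\epsilon\,\mathbb P(z>\beta)+O(\epsilon^2),\qquad \sigma^2=\mathbb E_0D^2\asymp1.$$
Write $\mathcal LF(A)=\mathbb EF(A')-F(A)$ and $\mu=\gamma q^k$.

**Lemma 6 (in Appendix).** *For small $\epsilon$ there is a function $\Theta$, with $|\Theta(A)|\le C\langle A\rangle^2$, such that for all $A$ and all $|q|\le\epsilon$,*
$$A+\mathcal L\Theta(A)=\mu\Big(\frac{|A|}\kappa+\frac{\sigma^2}{2\kappa^2}\Big)\big(1+O(\epsilon)\big).$$

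*Proof.* Since $|\phi(\hat z)-\phi(z)|\le\epsilon$, the expansion of $h_q^0$ gives
$$\mathcal LA=\mathbb ED=-\kappa\operatorname{sgn}A+\mu(1+O(\epsilon)), \tag{16}$$
with $\operatorname{sgn}0=0$.

The remainder $(A+D)|A+D|-A|A|-2|A|D$ is at most $D^2$ in absolute value. Its mean under $\mathbb P_0$ is $\sigma^2\operatorname{sgn}A+B(A)$, where $B$ is odd and
$$B(A)=-2\,\mathbb E_0[(A+D)^2;\,A+D<0]\qquad(A>0).$$
By (2) and (16),
$$\mathcal L(A|A|)=-2\kappa A+2\mu|A|(1+O(\epsilon))+\sigma^2\operatorname{sgn}A+B(A)+O(|\mu|). \tag{17}$$

We claim that $\psi=\sum_{t\ge0}\Pi^tB$ is bounded uniformly in $\epsilon$. For $A>0$ and $u=A+\beta-\epsilon$, we have $|B(A)|\le2\,\mathbb E(z-u)_+^2$. The Gaussian tail satisfies $\mathbb E(z-u)_+^2=O(\mathbb P(u\le z\le u+1))$ for $u\ge\beta-1$. If $A>1$, then $y=-1$ and $z\in[u,u+1]$ give $A'\in[-1,0]$. Using symmetry for $A<0$, we conclude that
$$|B(A)|=O\big(\mathbf 1_{\{|A|\le1\}}+\mathbb P_0(|A'|\le1)\big). \tag{18}$$

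For $|A|\le1$, the law $\Pi(A,\cdot)$ dominates $c_3$ times the uniform law on $\{2\le|A'|\le3\}$, with $c_3>0$ independent of $\epsilon$. Construct the chain so that, at each visit to $[-1,1]$, the next state is drawn from this uniform law with probability $c_3$.

From the first such draw onwards, the chain has a symmetric law, and $B$ has mean zero. Before that draw, the expected number of visits to $[-1,1]$ is at most $1/c_3$. So (18) gives $\sum_t|\Pi^tB|=O(1)$, proving the claim. By (2),
$$\mathcal L\psi=-B+O(|\mu|). \tag{19}$$

Now set
$$\Theta(A)=\frac1{2\kappa}\Big(A|A|+\frac{\sigma^2}\kappa A+\psi(A)\Big).$$
Combining (16), (17) and (19) gives
$$2\kappa(A+\mathcal L\Theta)=\mu\big(2|A|+\sigma^2/\kappa\big)(1+O(\epsilon))+O(|\mu|).$$
The last term is absorbed because $\sigma^2/\kappa\asymp1/\epsilon$. ∎

Fix a small $\epsilon$ and $\delta\le\min(\epsilon,\delta_0)$. We apply Lemma 5 with
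$$j=2k,\qquad \alpha=\eta^2=c_1d^{-k},\qquad T=(C_1/c_1)\,d^{2k-1},$$
and with $\tau$ the first exit of $|q_t|$ from $(|q_0|/10,\delta)$. Since $A_0=0$, Theorem 1(i) gives (11). As $\eta a_t=\alpha A_t$, the moment hypothesis of Lemma 5 holds.

By (13) and Lemma 6, for $i<\tau$,
$$\eta a_iw(q_i)\ge c_2\alpha\,q_i^{2k-2}-\alpha\,w(q_i)\mathcal L\Theta(A_i).$$
The first term is positive whatever the signs of $\gamma$ and $q_i$. It remains to show that the partial sums of the second term are small.

Extend $w$ from $[-\delta,\delta]$ to a Lipschitz function on $[-1,1]$. For $u\le\tau\wedge T$, summation by parts gives
$$\alpha\sum_{i<u}w(q_i)\mathcal L\Theta(A_i)=\alpha\big[w(q_i)\Theta(A_i)\big]_{i=0}^{i=u}-\alpha\sum_{i<u}\big(w(q_{i+1})-w(q_i)\big)\Theta(A_{i+1})-M_u,$$
where $M$ is a martingale. We bound the three terms using (11).

- The boundary term is at most $C\alpha\log^4d$ for all $u$, with probability $1-o(1)$.
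- Since $|q'-q|\le|b\zeta|+b^2R$, the absolute values of the terms in the second sum, including the factor $\alpha$, have total mean at most $C\alpha T(\alpha+\alpha^2d)\le C/d$.
- The stopped martingale has variance at most $C\alpha^2T\le C/d$.

So the partial sums tend to zero uniformly in probability, and (14) holds with probability $1-o(1)$. Lemma 5 gives $\tau\le T$ and $|q_\tau|\ge|q_0|/3$, hence $|q_\tau|\ge\delta$. The total failure probability is at most $0.02+o(1)$. ∎
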